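# Constant-Factor Indexability and Universal Threshold Functions for Partially Observable Restless Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study restless multi-armed bandits (RMAB) whose arms are $K$-state Markov chains that evolve regardless of the actions and are seen only when activated. For $K>2$ such an arm need not be indexable, and Liu's relaxed indexability replaces its optimal policies by the threshold policies of a single function of the belief. We ask how much the *best* threshold function must lose in Whittle's relaxed problem. The answer is an absolute constant, for every $K$, every transition matrix and every discount factor $\beta$. One explicit function always earns a quarter of the optimum. Another, given six times the budget, earns at least the full optimum. Both are computed from one arm alone. In contrast, linear threshold functions, Liu's approximate index, and the two direct extensions of the exact Whittle index all lose an unbounded factor as $\beta\to1$.

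## 1. Introduction

Bandit problems date back to Thompson (1933). They concern a player who divides a limited resource among uncertain alternatives and learns about each only by using it. The most useful solutions are priority rules, in which each alternative receives a score computed from its own data. This paper asks whether good scores exist when the classical theory does not provide them.

### 1.1. Gittins Index and Whittle's Relaxation

Gittins (1979) found an optimal priority rule for the case in which idle arms are frozen. Whittle (1988) let idle arms move and required the activation budget to hold only on average. His relaxed problem separates into single-arm problems that share a subsidy for resting or, equivalently, a charge for activating. An arm is *indexable* if its optimal active sets shrink as the charge grows. In that case one function, the Whittle index, solves the relaxed problem for all budgets and all collections of indexable arms. Only the cutoff changes.

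### 1.2. Partial Observability and Threshold Functions

Suppose each arm is a hidden Markov chain that is revealed when activated. Such an arm is indexable if $K=2$ (Le Ny et al. 2008, Liu and Zhao 2010) or if $\beta\le 1/2$ (Liu 2021), but not in general (Liu and Jia 2026).

Liu (2021) proposed to fix a *threshold function* $r$ on the belief space and to use only the policies that activate where $r$ exceeds a cutoff. These active sets are nested by construction. He took $r$ to be the expected immediate reward, derived an approximate Whittle index from it, and observed good numerical performance.

This raises a question about the whole approach. *Does every arm have a threshold function that is good at all cutoffs at once, or can the cost of nested active sets be arbitrarily large?*

### 1.3. Main Results

First, we prove that every arm is indexable up to a factor of six in the charge (Theorem 1). Second, we show that computing the Whittle index from dyadic charges only secures a quarter of the relaxed optimum (Theorem 2). Third, we show that the existing candidates have no constant guarantee (Theorems 3 and 4). In particular, the dyadic index loses its guarantee if all real charges are used. Last, we prove that some loss is unavoidable (Theorem 5).

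| Threshold function | Worst-case fraction of the relaxed optimum |
|---|---|
| Expected immediate reward | exactly $1-\beta$ |
| Any linear function | at most $\sqrt{1-\beta}$ |
| Liu's approximate Whittle index | at most $4(1-\beta)$ |
| Infimum of the charges at which the belief is passive | at most $220(1-\beta)$ |
| Supremum of the charges at which it is active | tends to $0$ as $\beta\to1$ |
| **Largest power of two at which it is active** | **at least $1/4$** |
| Any function | below $0.844$ for $\beta$ near $1$ |

### 1.4. Related Work

The closest works are Liu (2021) and Liu and Jia (2026). The latter develops $t$-step lookahead thresholds, proves convergence to the Whittle index under indexability, and gives a non-indexable three-state example. Sufficient conditions for indexability are known for restart models (Akbarzadeh and Mahajan 2024) and for certain totally positive three-state models (Meshram et al. 2026). Meshram et al. (2018) prove a different property, called $\epsilon$-indexability, for two-state hidden Markov arms under a restriction on $\beta$. Our guarantees place no condition on $K$, the transition matrix or $\beta$.

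Other methods avoid indexability by solving a relaxation of the whole instance (Verloop 2016, Brown and Smith 2020). Their priorities depend on the budget and on the other arms. For two-state arms and time-average reward, Guha et al. (2010) obtain a $(2+\epsilon)$-approximation under the per-slot constraint, using a multiplier tuned to the instance. They also show that the myopic policy has an unbounded gap in that setting. Passing from the relaxed constraint to the per-slot one is a separate difficulty, even for indexable arms (Weber and Weiss 1990, Ghosh et al. 2022), and we do not address it.

The idea of building nested solutions from optima at geometric scales comes from incremental optimization (Chrobak et al. 2008, Lin et al. 2010). Here an added activation changes all later beliefs, so the cost of combining policies needs a new analysis. As in Guha et al. (2010), single-arm Lagrangian values serve as potentials.

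## 2. RMAB Formulation and Threshold Rules

### 2.1. Belief States and the Relaxed Problem

An arm consists of a $K\times K$ stochastic matrix $P$ with rows $p_i$ and a reward vector $B\ge0$. Irreducibility is not assumed. A belief $\omega$ is a probability row vector, and $e_i$ is the belief concentrated on state $i$. If the arm is activated, state $i$ is observed with probability $\omega_i$, the reward is $B_i$, and the next belief is $p_i$. If it rests, the next belief is $\omega P$. Actions do not affect the hidden chain, so under every policy
$$\mathbb E[\omega(k)]=\omega(0)P^k. \tag{1}$$

Fix $\beta\in(0,1)$ and write $H=1/(1-\beta)$. With $u(t)\in\{0,1\}$ denoting the action, the *reward* and *workload* of a policy are
$$R=\mathbb E\sum_{t\ge0}\beta^tu(t)\,\omega(t)B',\qquad T=\mathbb E\sum_{t\ge0}\beta^tu(t).$$

An *instance* consists of $N$ independent arms with arbitrary initial beliefs. For an instance, $R$ and $T$ denote sums over the arms. The relaxed optimum at a real budget $\alpha>0$ is
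$$F(\alpha)=\sup\{R:\ T\le\alpha\}.$$
Taking $\alpha=MH$ gives Whittle's upper bound for the problem with $M$ activations per slot. Randomizing with the idle policy shows that
$$F(c\alpha)\ge cF(\alpha)\qquad(0<c\le1). \tag{2}$$

### 2.2. The Single-Arm Problem

Let $V_m(\omega)$ be the maximum of $R-mT$ for one arm started at $\omega$. This is the value with passive subsidy $m$, minus $mH$. It is nonnegative and nonincreasing in $m$, and
$$V_m(\omega)=\max\{Q_m(\omega),\ \beta V_m(\omega P)\},\qquad Q_m(\omega)=\omega B'-m+\beta\sum_i\omega_iV_m(p_i). \tag{3}$$
The function $Q_m$ is linear on the simplex. Iterating (3) gives
$$V_m(\omega)=\max_{k\in\{0,1,\dots,\infty\}}\beta^kQ_m(\omega P^k), \tag{4}$$
where the term $k=\infty$ is zero. In particular $V_m$ is convex. We call a maximizer in (4) an *optimal waiting time*.

The active set is $A(m)=\{\omega:Q_m(\omega)>\beta V_m(\omega P)\}$. The Lagrangian of the relaxed problem separates over the arms, so
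$$F(\alpha)\le\sum_{n=1}^NV^{(n)}_m(\omega_n(0))+m\alpha\qquad(m\ge0). \tag{5}$$

**Lemma 1.** *Let $m\ge0$.*

*(a) $Q_m\le V_m\le Q_m+m$.*

*(b) $\omega B'-m\le Q_m(\omega)-\beta V_m(\omega P)\le\omega B'-(1-\beta)m$.*

*(c) Under any policy that activates whenever the belief lies in $A(m)$,*
$$V_m(\omega(0))\le\mathbb E\sum_{t\ge0}\beta^t\,\mathbf 1\{\omega(t)\in A(m)\}\,(\omega(t)B'-m).$$

All proofs are collected in the e-companion that follows the references.

### 2.3. Threshold Functions and Their Guarantees

A *threshold function* is a real function $r$ on the belief simplex, chosen from $(P,B,\beta)$ alone. Unlike Liu (2021), we put no topological condition on its level sets. Its two *threshold policies* at cutoff $\theta$ activate exactly on $\{r>\theta\}$ and on $\{r\ge\theta\}$, respectively.

A *threshold rule* for an instance uses one cutoff for all arms and chooses between the two policies with a biased coin tossed at time zero.

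Every workload $\alpha\in(0,NH)$ is attained by some threshold rule. Indeed, only finitely many beliefs are reachable by any given time. Hence the workload of $\{r\ge\theta\}$ is left-continuous in $\theta$, its right limit is the workload of $\{r>\theta\}$, and its limits at $-\infty$ and $+\infty$ are $NH$ and $0$. One may take the largest $\theta$ at which it is at least $\alpha$.

**Definition 1.** Given a choice $r$ of threshold function for every arm, its *guarantee* $\Gamma_\beta(r)$ is the infimum of $R/F(T)$ over all instances and all threshold rules with $T>0$ and $F(T)>0$.

On indexable arms the Whittle index has $R=F(T)$. The question of Sec. 1.2 is whether some $r$ has a guarantee bounded away from zero on all arms, uniformly in $\beta$.

## 3. Constant-Factor Indexability

**Definition 2.** An arm is *$\kappa$-indexable with respect to $r$* if, for every $\theta\ge0$ and every initial belief $\omega$, both threshold policies at cutoff $\theta$ satisfy
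$$R-\theta T\ \ge\ V_{\kappa\theta}(\omega).$$

For $\kappa=1$, this says that one nested family of policies is optimal at every charge. For larger $\kappa$, the family does at least as well as an optimal player who is charged $\kappa$ times as much.

### 3.1. The Cost of a Delayed Activation

Write $\bar Q_m=Q_m+m$ for the value of activating now with the first charge waived. The next lemma compares two different charges.

**Lemma 2.** *Let $0\le m\le\mu$, and let $s$ be an optimal waiting time from $\omega$ at charge $m$. For every finite $k\le s$,*
$$\bar Q_\mu(\omega)\le\beta^k\bar Q_\mu(\omega P^k)+m.$$

Indexability fails when a player with a low charge wants to wait and a player with a high charge wants to activate. Lemma 2 says that the second player can agree to wait at a cost of at most the *low* charge, however long the wait.

### 3.2. The Tolerant Index

Let $\Lambda_m=V_m-Q_m\in[0,m]$ be the loss from activating immediately. For $L\in\mathbb Z$, define
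$$S_L=\{\omega:\ \Lambda_{3^l}(\omega)\le 3^l/2\ \text{ for every integer } l\le L\}.$$
These sets decrease with $L$. The *tolerant index* is
$$r^*(\omega)=\tfrac12\sup\{3^L:\ \omega\in S_L\},\qquad\sup\emptyset=0.$$
It is finite, because $\Lambda_m(\omega)=m-\omega B'>m/2$ when $m>2\max_iB_i$.

Membership in $S_L$ imposes infinitely many conditions, so a resting arm might seem unlikely to enter $S_L$ in time. To see that it does, start from the optimal activation time at charge $3^L$. Let the players with charges $3^{L-1},3^{L-2},\dots$ postpone it in turn. By Lemma 2, the postponements made after player $l$ cost that player at most $\sum_{j<l}3^j=3^l/2$. The resulting time is therefore acceptable to all of them.

**Lemma 3.** *Let $\mu=3^L$ and $a\in[1/2,1]$, and suppose that $S_L\subseteq S\subseteq\{\Lambda_\mu\le a\mu\}$. From every initial belief $\omega$, the policy that activates exactly on $S$ satisfies*
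$$R-(1-a)\mu T\ge V_\mu(\omega).$$

**Theorem 1.** *For every $\beta\in(0,1)$, every arm is $6$-indexable with respect to $r^*$. In every instance, a threshold rule of $r^*$ with workload $\alpha$ earns at least $F(\alpha/6)$.*

**Algorithm 1: Tolerant Index**

*Input:* $P$, $B$, $\beta$, a belief $\omega$, and a smallest charge $\varepsilon=3^{l_0}$.

1. Set $m=\varepsilon$ and $r=0$.
2. Compute the $K$ numbers $V_m(p_i)$ by value iteration on (3)–(4). They can be stored and reused for all beliefs.
3. Evaluate $\Lambda_m(\omega)$ from (3)–(4).
4. If $\Lambda_m(\omega)>m/2$, return $r$. Otherwise set $r=m/2$, replace $m$ by $3m$, and go to Step 2.

**Remark**

- Exact values are unnecessary. Suppose $\Lambda_m$ is computed within $\delta m$, where $\delta\le1/8$, and is tested against $(1/2+\delta)m$. Lemma 3 then applies with $a=1/2+2\delta$, and the budget factor becomes $6/(1-4\delta)$.
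- Omitting the charges below $\varepsilon$ affects the reward bound only at cutoff zero. There Lemma 3 and (5) give $R\ge F(\alpha)-\varepsilon\alpha$.
- With waiting times truncated, the number of arithmetic operations is polynomial in $K$, $H$ and $\log(\max_iB_i/(\delta\varepsilon))$.

### 3.3. The Dyadic Index

At equal budgets, a simpler function has a better proved constant. Define the *dyadic index*
$$D(\omega)=\sup\{2^l:\ l\in\mathbb Z,\ \omega\in A(2^l)\},\qquad\sup\emptyset=0.$$

**Theorem 2.** *In every instance, a threshold rule of $D$ with workload $\alpha$ earns at least $\frac12F(\alpha/2)$. Hence $\Gamma_\beta(D)\ge1/4$ for every $\beta\in(0,1)$.*

**Remark.** Apart from $B\ge0$, the proof uses only that $V_m$ is convex and that the next belief has mean $\omega P$ under either action. Theorem 2 therefore also holds when an activation returns a noisy signal of the state.

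## 4. Worst-Case Analysis of Other Threshold Functions

### 4.1. Linear Functions and the Approximate Whittle Index

Liu's approximate index $\hat W(\omega)$ is the charge at which activating and resting at $\omega$ have equal value, when each is followed by the policy that activates on $\{x:xB'>\omega B'\}$. Where that charge is not uniquely determined, he uses $\omega B'$.

**Theorem 3.**

*(a) The function $r(\omega)=\omega B'$ has guarantee exactly $1-\beta$.*

*(b) Every choice of linear threshold functions has guarantee at most $\sqrt{1-\beta}$.*

*(c) $\Gamma_\beta(\hat W)\le4(1-\beta)$.*

*The upper bounds already hold on indexable arms with $K\le3$.*

### 4.2. The Exact Whittle Index without Indexability

Whittle's definition has two direct extensions to arbitrary arms:
$$W^-(\omega)=\inf\{m:\omega\notin A(m)\},\qquad W^+(\omega)=\sup\{m:\omega\in A(m)\}.$$
They coincide on indexable arms.

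**Theorem 4.** *(a) $\Gamma_\beta(W^-)\le220(1-\beta)$. (b) $\Gamma_\beta(W^+)\to0$ as $\beta\to1$.*

**Remark.** The only difference between $D$ and $W^+$ is the set of charges consulted. In the proof of (b), many nearby charges prefer different observation schedules for collecting the same reward, and $W^+$ pays for all of them. On a geometric grid these duplicate costs form a convergent series.

### 4.3. A Limit for All Threshold Functions

**Theorem 5.** *We have*
$$\limsup_{\beta\to1}\ \sup_r\Gamma_\beta(r)\le\frac{1+\sqrt{33}}8<0.844,$$
*already on instances consisting of one four-state arm.*

## 5. Conclusion and Future Work

Restricting a partially observable arm to the threshold policies of one function costs only a constant factor in Whittle's relaxed problem. This supports Liu's framework for all $K$ and $\beta$, provided that nonlinear threshold functions are allowed.

We have not determined the best constant, which lies between $1/4$ and $0.844$ for $\beta$ near one. Our examples use absorbing states and specially chosen initial beliefs, so the functions of Sec. 4 may do better on rapidly mixing arms. Finally, all our guarantees concern a constant cutoff and an averaged budget. They do not by themselves bound the policy that activates exactly the top $M$ arms in each slot.

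---

# E-Companion: Proofs

## EC.1. Proof of Lemma 1

Convexity gives $\sum_i\omega_iV_m(p_i)\ge V_m(\omega P)$, which is the left inequality in (b). Together with $\omega B'\ge0$ and (3), this proves (a). By (a) and the linearity of $Q_m$,
$$\sum_i\omega_iV_m(p_i)\le Q_m(\omega P)+m\le V_m(\omega P)+m,$$
which is the right inequality in (b).

For (c), let $\mathbb E_t$ denote expectation given the history before slot $t$. If $\omega(t)\in A(m)$, the arm is activated and
$$V_m(\omega(t))=\omega(t)B'-m+\beta\,\mathbb E_tV_m(\omega(t+1)).$$
Otherwise, by convexity and under either action,
$$V_m(\omega(t))=\beta V_m(\omega(t)P)\le\beta\,\mathbb E_tV_m(\omega(t+1)).$$
Multiply by $\beta^t$, take expectations and sum over $t$. ∎

## EC.2. Proof of Lemma 2

The case $k=0$ is trivial. For $k\ge1$, let $C_m(k)$ be the largest expected discounted reward, net of charges, in slots $0,\dots,k-1$ when the arm starts at $\omega$ and is activated free of charge in slot $0$. This quantity is nonincreasing in $m$. It is nondecreasing in $k$, since the player may rest.

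By dynamic programming, $\bar Q_m(\omega)$ is the maximum, over the same $k$-slot policies, of their net reward plus $\beta^k\mathbb EV_m(\omega(k))$. Lemma 1(a) places $V_m$ between the linear functions $Q_m$ and $\bar Q_m$. Using (1), we obtain for every charge $m\ge0$
$$C_m(k)+\beta^kQ_m(\omega P^k)\ \le\ \bar Q_m(\omega)\ \le\ C_m(k)+\beta^k\bar Q_m(\omega P^k). \tag{EC.1}$$

If $s$ is finite, then $\beta^sQ_m(\omega P^s)\ge Q_m(\omega)$, so the left inequality gives $C_m(s)\le m$. If $s=\infty$, then $Q_m(\omega)\le0$, so $C_m(k)\le\bar Q_m(\omega)\le m$ for all $k$. In both cases,
$$C_\mu(k)\le C_m(k)\le m\qquad(1\le k\le s).$$
The right inequality of (EC.1), applied at charge $\mu$, proves the lemma. ∎

## EC.3. Proof of Lemma 3

Write $m_l=3^l$ and $x_t=\omega P^t$. Let $s$ be the first time at which $x_s\in S$, with $s=\infty$ if there is none. We first prove
$$V_\mu(\omega)\le\beta^s\big(Q_\mu(x_s)+a\mu\big), \tag{EC.2}$$
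where the right side is zero if $s=\infty$.

*Step 1: early entry.* Let $t_L$ be an optimal waiting time from $\omega$ at charge $\mu$, and suppose $s\le t_L$. If $s=\infty$, then $V_\mu(\omega)=0$. Otherwise $V_\mu(\omega)=\beta^sV_\mu(x_s)$, and (EC.2) follows from $\Lambda_\mu(x_s)\le a\mu$.

From now on assume $t_L<s$. Then $t_L$ is finite and $Q_\mu(x_{t_L})\ge0$.

*Step 2: successive postponements.* For $j=L-1,L-2,\dots$, choose $t_j\ge t_{j+1}$ so that $t_j-t_{j+1}$ is an optimal waiting time from $x_{t_{j+1}}$ at charge $m_j$. Once a term is infinite, let all subsequent terms be infinite. Put $t^*=\sup_jt_j$.

Fix $l\le L$ and a finite $t$ with $t_l\le t\le t^*$. The intervals $[t_{j+1},\min(t_j,t)]$, for $j<l$ with $t_{j+1}<t$, subdivide $[t_l,t]$. Apply Lemma 2 on each of them with the charges $m_j\le m_l$, and add the results. Since $\sum_{j<l}m_j=m_l/2$,
$$\beta^{t_l}\bar Q_{m_l}(x_{t_l})\le\beta^t\bar Q_{m_l}(x_t)+\beta^{t_l}m_l/2. \tag{EC.3}$$

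*Step 3: the postponements stop.* If $t^*=\infty$, take $l=L$ and let $t\to\infty$ in (EC.3). This gives $\bar Q_\mu(x_{t_L})\le\mu/2$, which contradicts $Q_\mu(x_{t_L})\ge0$. Hence $t^*$ is finite.

*Step 4: the final time lies in $S_L$.* By the choice of $t_l$, we have $Q_{m_l}(x_{t_l})=V_{m_l}(x_{t_l})$. Subtract $\beta^{t_l}m_l$ from both sides of (EC.3) and use $\beta^{t_l}\ge\beta^t$ to obtain
$$\beta^{t_l}V_{m_l}(x_{t_l})\le\beta^t\big(Q_{m_l}(x_t)+m_l/2\big)\qquad(t_l\le t\le t^*). \tag{EC.4}$$
By (3), the left side is at least $\beta^tV_{m_l}(x_t)$. Taking $t=t^*$ gives $\Lambda_{m_l}(x_{t^*})\le m_l/2$ for all $l\le L$. Thus $x_{t^*}\in S_L\subseteq S$, and so $t_L<s\le t^*$.

Now take $l=L$ and $t=s$ in (EC.4). Its left side equals $V_\mu(\omega)$, and $a\ge1/2$, so (EC.2) follows.

*Step 5: iteration.* Let $U(\omega)$ be the value of $R-(1-a)\mu T$ under the policy that activates on $S$. By (3), inequality (EC.2) reads
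$$V_\mu(\omega)\le\beta^s\Big[x_sB'-(1-a)\mu+\beta\sum_i(x_s)_iV_\mu(p_i)\Big].$$
The function $U$ satisfies the same relation with equality. Both functions are bounded, and subtraction gives
$$\sup(V_\mu-U)^+\le\beta\sup(V_\mu-U)^+.$$
Therefore $U\ge V_\mu$. ∎

## EC.4. Proof of Theorem 1

For $\theta>0$, each of $\{r^*>\theta\}$ and $\{r^*\ge\theta\}$ equals some $S_L$ with $2\theta\le3^L\le6\theta$. Lemma 3 with $a=1/2$ gives
$$R-\theta T\ge R-\tfrac123^LT\ge V_{3^L}(\omega)\ge V_{6\theta}(\omega).$$

If $\omega B'>0$, Lemma 1(b) gives $\Lambda_m(\omega)=0$ for all $m\le\omega B'$, so $r^*(\omega)>0$. At a cutoff $\theta\le0$, both policies therefore collect every reward, and $R=V_0(\omega)$. This proves $6$-indexability. It also shows that such rules are optimal for their workload.

For a rule with $\theta>0$ and workload $\alpha$, sum over the arms and average over the coin. By (5),
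$$R\ge\sum_nV^{(n)}_{6\theta}(\omega_n(0))+6\theta\cdot\frac\alpha6\ge F(\alpha/6).\qquad∎$$

## EC.5. Proof of Theorem 2

Consider the policy that activates on $\{D\ge2^j\}=\bigcup_{l\ge j}A(2^l)$. Let $T_l$ be the expected discounted time it spends in $A(2^l)$. Since rewards are nonnegative, Lemma 1(c) gives
$$2^lT_l\le R-V_{2^l}(\omega)\qquad(l\ge j).$$
Using $T\le\sum_{l\ge j}T_l$ and $V_{2^l}\ge0$, we obtain
$$2^jT\le R-V_{2^j}(\omega)+\sum_{l>j}2^{j-l}R=2R-V_{2^j}(\omega).$$

For $\theta>0$, each threshold policy has this form with $\theta\le2^j\le2\theta$. Hence $2R\ge V_{2\theta}(\omega)+\theta T$. Summing over the arms, averaging over the coin and applying (5) gives $2R\ge F(\alpha/2)$.

By Lemma 1(b), $D(\omega)>0$ whenever $\omega B'>0$, so rules with $\theta\le0$ collect every reward. The bound $1/4$ now follows from (2). ∎

## EC.6. Proof of Theorem 3

We use the following comparison here and in Sec. EC.7.

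*Comparison with a constant arm.* Suppose that $r$ assigns the value $y$ to the one-state arm with reward $y$. This holds for $\omega B'$, $\hat W$ and $W^\pm$. Suppose also that a second arm has $r(\omega P^k)<y$ for all $k\ge0$, and that some policy from $\omega$ has reward $R_0>0$ and workload $T_0\ge1$.

In the instance formed by these two arms, a rule with workload $1$ must have cutoff $y$. It uses only the constant arm and earns $y$. By (2), $F(1)\ge R_0/T_0$. Therefore
$$\Gamma_\beta(r)\le yT_0/R_0. \tag{EC.5}$$

*Part (a).* Rules with negative cutoff collect every reward, so let $\theta\ge0$. Lemma 1(b) gives $A(H\theta)\subseteq\{\omega B'>\theta\}$. Every activation of either threshold policy has $\omega B'\ge\theta$, so Lemma 1(c) gives $V_{H\theta}(\omega)\le R-\theta T$. By (5) and (2), a rule with workload $\alpha$ earns at least $F(\alpha/H)\ge(1-\beta)F(\alpha)$.

For the converse, take $P=I$, $B=(0,1)$ and $\omega=(1-\delta,\delta)$. Activating once, and continuing only if state $1$ is seen, gives $R_0=\delta H$ and $T_0\le1+\delta H$. In (EC.5), let $y\downarrow\delta$ and then $\delta\downarrow0$.

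*Part (b).* Let states $0$ and $1$ be absorbing, let state $2$ move to state $0$, and put $B=(0,1,\sqrt H)$. We use only copies of this arm, so we may subtract a constant and write $r(\omega)=c_1\omega_1+c_2\omega_2$. There are three cases.

- Suppose $c_j\le0$ for some $j\in\{1,2\}$. Start one copy at $e_j$ and $n$ copies at $e_0$. A rule with workload $1$ has cutoff $0$ and selects $\{r\ge0\}$ with probability at most $1/(nH)$. It earns at most $1/n$, whereas $F(1)\ge1$.
- Suppose $c_1\ge c_2>0$. Start two copies at $e_1$ and $(\delta,0,1-\delta)$. A rule with workload $1$ uses only the first copy and earns $1$, whereas $F(1)\ge(1-\delta)\sqrt H$.
- Suppose $c_2>c_1>0$. Start two copies at $(1-\delta,\delta,0)$ and $(1-\delta,0,\delta)$. A rule with workload $1/2$ uses only the second copy and earns $\delta\sqrt H/2$. The first copy shows that $F(1/2)\ge\delta H/(2+2\delta H)$.

Letting $n\to\infty$ or $\delta\to0$ gives $\Gamma_\beta(r)\le H^{-1/2}$.

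*Part (c).* Take $P=I$, $B=(0,1,1/(2\delta))$ and $\omega=(1/2,\,1/2-\delta,\,\delta)$, with $0<\delta<1/2$. Then $\omega B'=1-\delta$. The policy defining $\hat W(\omega)$ rests forever at $\omega$ and $e_0$, and activates forever at $e_1$ and $e_2$.

Resting at $\omega$ thus has value zero. Activating gives reward $H(1-\delta)$ and workload $(H+1)/2$. Hence
$$\hat W(\omega)=\frac{2H(1-\delta)}{H+1}<2.$$
On the other hand, activating once and continuing only in state $2$ gives $R_0\ge H/2$ and $T_0\le1+\delta H$. Apply (EC.5) with $y=2$ and let $\delta\to0$.

In all three examples, $P^2=P$ and $Q_m(\omega)\ge Q_m(\omega P)$. It follows from (4) that $A(m)=\{Q_m>0\}$. This set shrinks as $m$ grows, so the arms are indexable. ∎

## EC.7. Proof of Theorem 4(a)

The bound is trivial for $\beta<0.95$, so assume $H\ge20$.

From a state $o$ with reward $1.3$, the chain follows $f_1\to f_2\to f_3\to o$ with probability $0.1$. Otherwise it follows $z_1\to z_2\to z_3\to o$. States $f_2$ and $f_3$ pay $10$, and the other four branch states pay nothing. There is also an isolated absorbing state $g$ with reward $H/2$.

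Put $\nu_k=e_oP^k$, a sequence of period four. The chain returns to $o$ at known times, so successive cycles are separate decision problems.

At charge $10$, no state of the cycle has positive net reward. Hence
$$\big(Q_{10}(\nu_0),\dots,Q_{10}(\nu_3)\big)=(-8.7,\,-10,\,-9,\,-9).$$

At charge $2$, activating at $o$ nets $-0.7$ and reveals nothing. A first activation at phase $1$, $2$ or $3$, followed by optimal play within the cycle, nets respectively
$$-2+0.8(\beta+\beta^2),\qquad-1+0.8\beta,\qquad-1.$$
All of these are negative. So $V_2(\nu_k)=0$, $Q_2(\nu_0)=-0.7$, and $-0.52\le Q_2(\nu_1)<0$.

Let $\delta=1/(10H)\le1/200$ and $x_k=(1-\delta)\nu_k+\delta e_g=x_0P^k$. For $m\in\{2,10\}$ we have $0\le Q_m(e_g)\le H^2/2$ and $Q_m(\nu_k)<0$. Using $1-\beta^s\le s/H$,
$$\beta^sQ_m(x_{k+s})-Q_m(x_k)\ge(1-\delta)\big(Q_m(\nu_{k+s})-Q_m(\nu_k)\big)-\frac s{20}.$$
The right side is positive for $k=0$ with $m=2$ and $s=1$. It is positive for $k=1,2,3$ with $m=10$ and $s=4-k$. Therefore $W^-(x_k)\le10$ for every $k$.

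Activating once at $x_0$, and continuing only in state $g$, gives $R_0\ge H/20$ and $T_0\le1.1$. Letting $y\downarrow10$ in (EC.5) gives the bound $220/H$. ∎

## EC.8. Proof of Theorem 4(b)

Fix $J\ge2$, put $G=J^2$, and let $n$ be large. Constants in $O(1/n)$ depend only on $J$. We show that $\Gamma_\beta(W^+)\le14/J$ for all $\beta$ close enough to $1$.

*Step 1: the arm.* Time consists of $G$ blocks and a final phase, after which the arm is absorbed in a state with no reward. Each block has one slot for every nonempty word of length at most $J$ over $\{1,\dots,n\}$. The slots are in lexicographic order, with each word preceding its extensions.

Let $\xi^1,\dots,\xi^{G+1}$ be words of length $J$. The first is fixed, and all letters of the others are independent and uniform. The *checkpoint* $c_{g,k}$ is the slot of block $g$ labelled by the first $k$ letters of $\xi^g$. Draws and rewards are as follows.

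- The letter $\xi^{g+1}_k$ is drawn at $c_{g,k}$.
- At $c_{g,1}$, an independent coin with success probability $1/n$ is tossed. If it succeeds, slot $c_{g,J}$ pays $2n$.
- The final phase has $J$ segments, numbered $J,J-1,\dots,1$ in order of time. Each segment has $n$ windows of $2J$ slots. In segment $j$, every slot of window $\xi^{G+1}_j$ pays $b_j=2-(j-1)/J$.

No other slot pays. The hidden state is the slot number together with all draws up to and including that slot. This defines a finite Markov chain.

In Steps 2–4, take $\beta=1$, fix $k\in\{1,\dots,J\}$, and use the charge $m=2-k/J\in[1,2)$. Earnings are net of charges. Define
$$\Phi=2J\sum_j(b_j-m)^+,\qquad v_g=(G+1-g)(2-m)+\Phi.$$
Only segments $j\le k$ contribute to $\Phi$, and segment $k$ contributes $2>m$. We regard the final phase as block $G+1$.

*Step 2: no player earns more than $v_g$ from the start of block $g$.* This is clear for $g=G+1$. For $g\le G$, let $E_1$ be the event that some activation occurs in $[c_{g,1},c_{g,J}]$. The first such activation is chosen before the block's coin is seen, so $E_1$ is independent of that coin. The expected reward in the block is thus at most $2\Pr(E_1)$, and the expected charge is at least $m\Pr(E_1)$. The block nets at most $2-m$.

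*Step 3: an unprepared player earns at most $v_g-m+O(1/n)$.* For $g\ge2$, call the player *unprepared* for block $g$ if no activation occurred in block $g-1$ at or after $c_{g-1,k}$. Given such a history, the letters $\xi^g_k,\dots,\xi^g_J$ are uniform, and the time of the next activation is independent of them. We argue by backward induction on $g$.

Consider the final phase. A player who makes no activation by the end of segment $k$ earns at most $\Phi-2$. Otherwise the first activation lies in a segment $j\ge k$ and misses its paying window with probability $1-1/n$. In either case the earnings are at most $\Phi-m+m/n$.

For $g\le G$, let $E_2$ be the event that some activation in block $g$ occurs at or after $c_{g,k}$. Let $E_3$ be the event that the block's first activation lies in $[c_{g,k},c_{g,J}]$. Every slot in that interval has $k$th letter $\xi^g_k$, so $\Pr(E_3)\le1/n$.

The number of activations in the block is at least $\mathbf 1_{E_1}+\mathbf 1_{E_2}-\mathbf 1_{E_3}$. Outside $E_2$, the player is unprepared for the next block. By Step 2 and the induction hypothesis, the earnings are at most
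$$(2-m)\Pr(E_1)-m\Pr(E_2)+v_{g+1}-m\big(1-\Pr(E_2)\big)+O(1/n).$$
This is at most $v_g-m+O(1/n)$.

*Step 4: activating at $c_{g,k}$ is almost optimal.* Let $x$ be the belief at $c_{g,k}$ of a player who knows all earlier draws. If $k\ge2$, assume that the coin of block $g$ has failed.

Suppose the player rests. Either the player activates again in this block and pays $m$, or the player is unprepared for the next block. The expected reward remaining in the block is $2\cdot\mathbf 1\{k=1\}$. Steps 2 and 3 give
$$V_m(xP)\le2\cdot\mathbf 1\{k=1\}-m+v_{g+1}+O(1/n).$$

Alternatively, the player can activate at $c_{h,k}$ for all $g\le h\le G$, at $c_{h,J}$ whenever the coin of block $h$ succeeds, and throughout the paying windows of segments $k,\dots,1$. This is feasible because an activation at $c_{h,k}$ reveals $\xi^h$, the coin of block $h$, and the first $k$ letters of $\xi^{h+1}$. Hence
$$Q_m(x)\ge2\cdot\mathbf 1\{k=1\}-m+v_{g+1}-2G/n.$$
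It follows that $Q_m(x)-V_m(xP)\ge-O(1/n)$.

*Step 5: breaking the ties.* Add a reward $3^{-i}$ at the $i$th checkpoint in order of time, for $1\le i\le GJ$. If $x$ is at the $i$th checkpoint, this raises $Q_m(x)$ by at least $3^{-i}$ and raises $V_m(xP)$ by at most $3^{-i}/2$.

We can therefore fix $n\ge4G$ so large that $Q_m(x)>V_m(xP)$ for all $g$, $k$ and $x$ as in Step 4, with $m=2-k/J$. There are finitely many such inequalities. All rewards occur within a finite horizon, so the values are continuous in $(\beta,m)$ for $m>0$ and $\beta\le1$. For all $\beta$ close enough to $1$, every such belief therefore has $W^+(x)>1$.

*Step 6: the instance.* Start this arm at its first slot, and add a constant arm with reward $1$. Consider a threshold policy with cutoff $\theta\le1$. Draws occur only at checkpoints. By induction, as long as the coins fail, this policy knows all earlier draws at each checkpoint and activates there.

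All coins fail with probability at least $3/4$. For $\beta$ close to $1$, the policy's workload therefore exceeds $GJ/2$.

A rule with workload $GJ/2$ must thus have $\theta>1$, and it never uses the constant arm. Its reward is at most the expected total reward of the first arm, which is at most
$$2G+4J^2+1\le7G.$$
Once $H\ge GJ/2$, the constant arm alone gives $F(GJ/2)\ge GJ/2$. The ratio is at most $14/J$, and $J$ was arbitrary. ∎

## EC.9. Proof of Theorem 5

Let $b=(\sqrt{33}-5)/4$. The arm has three absorbing states $z$, $f$ and $g$, with rewards $0$, $1$ and $H$. A fourth state $o$ has reward $b$. It moves to $f$ with probability $1/H$ and to $z$ otherwise.

Start at $x_0=(1-H^{-2})e_o+H^{-2}e_g$. The belief $x_1=x_0P$ is fixed by $P$. All limits below are taken as $\beta\to1$ and do not depend on $r$.

Activating at time $0$ and continuing only in $g$ gives $(T,R)\to(1,1+b)$. Activating first at time $1$ and continuing in $f$ and $g$ gives $(T,R)\to(2,2)$. Hence
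$$F(1/2)\ge\frac{1+b}2-o(1),\qquad F(2)\ge2-o(1).$$

At a belief fixed by $P$, equation (4) gives $V_m=\max(0,Q_m)$. Direct computation yields
$$Q_1(x_1)=x_1B'-1+\beta\,\frac{H-1}H\to0,\qquad Q_{1/2}(e_oP)=\frac1H-\frac12+\frac\beta2\to0.$$
Therefore $V_1(x_1)\to0$ and, by (3), $Q_{1/2}(x_0)\to b+1/2$.

Suppose first that $r(x_1)>r(x_0)$. Every threshold policy with cutoff at most $r(x_0)$ activates by time $1$, so its workload is at least $\beta>1/2$. A rule with workload $1/2$ must therefore rest at time $0$. It satisfies $R-T\le\beta V_1(x_1)=o(1)$, so
$$\frac R{F(1/2)}\le\frac1{1+b}+o(1).$$

Suppose instead that $r(x_1)\le r(x_0)$. A threshold policy that rests at time $0$ then rests forever. Every rule thus satisfies $R-T/2\le\max\{0,Q_{1/2}(x_0)\}$. At workload $2$ this gives
$$\frac R{F(2)}\le\frac{b+3/2}2+o(1).$$

By the choice of $b$, both bounds tend to $(1+\sqrt{33})/8$. ∎
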